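# What Survives of a Sensitivity Model After State Compression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning pipelines often apply a causal sensitivity model to a learned state, although the model was assumed for the raw state. Recent work shows that merging states with different propensities can amplify confounding, and proposes encoders that retain the propensity. We determine what the output of such an encoder identifies in a sequential problem with memoryless confounding. Standard bounds fail: discarding one bit can put the policy value outside the latent interval at every sensitivity level, including infinity. We give the sharp replacement for every horizon, every per-step sensitivity model and every finite latent process, Markov or not. Our main theorem shows that compression erases the differences between sensitivity models. Each model has a relative-entropy rate, and a model with a slightly larger rate reproduces everything that another allows. The logged law is matched exactly. The target law is matched in total variation, with an error of the order of one step of confounding, however long the horizon. We also describe the identified set under strong confounding by a budget constraint, and derive a closed-form interval that does not depend on the encoder.

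## 1 Introduction

Sensitivity analysis for off-policy evaluation (OPE) limits how strongly a hidden variable can influence each logged action, and reports the policy values compatible with that limit. Over long horizons, the usual tractable assumption is that the confounder is redrawn at every step given the state [Kallus and Zhou, 2020, Bruns-Smith, 2021, Bruns-Smith and Zhou, 2023]. In practice the state is first compressed. Wang et al. [2026] asked whether coverage survives this step. They showed that it need not, and proposed training encoders toward *propensity homogeneity*, under which merged states have equal action probabilities. Their general multi-step result bounds action likelihoods. It leaves open which policy values are possible after compression, and how the answer depends on the sensitivity model.

We answer both questions for homogeneous encoders. The discarded part of the state acts as a memory. It can store the effect of confounding and release it later, in a different form, without changing the logged latent law. As a result, the shape of a sensitivity model stops mattering, and only the rate at which it admits confounding remains. The contributions are as follows.

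- We show that one discarded bit defeats the standard latent analysis at every sensitivity level, even when the logged latent process is exactly Markov (Theorem 1).
- We give the sharp value bounds at every finite horizon (Theorem 2).
- Our main result is that, after compression, any sensitivity model simulates any model of smaller rate, with an error independent of the horizon (Theorem 3). This fixes the exchange rate between the Rosenbaum and marginal models under weak confounding (Corollary 4). Theorem 5 treats arbitrary strength.
- We derive an encoder-independent interval, and show that it is asymptotically attained (Theorem 6).

## 2 Preliminaries

**Confounded decision process.** Fix a horizon $H$ and actions $\{0,1\}$. A *raw model* has finite state and confounder spaces of any size, an initial law, and kernels and encoders
$$U_t\sim q_t(\cdot\mid S_t),\quad A_t\sim\pi_{b,t}(\cdot\mid S_t,U_t),\quad S_{t+1}\sim T_t(\cdot\mid S_t,U_t,A_t),\quad Z_t=\phi_t(S_t).$$
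We assume throughout that the encoder is homogeneous:
$$\Pr(A_t=a\mid S_t=s)=e_t(a\mid\phi_t(s))\in(0,1).$$
Any encoder becomes homogeneous once the propensity is appended to its output.

Let $h_t=(z_0,a_0,\dots,z_t)$ be the latent history, and write $e(a\mid h_t)=e_t(a\mid z_t)$. The analyst knows the logged law of $h_H$. Its kernels $P(z'\mid h,a)$ may depend on the whole history.

Fix a target policy $\pi(a\mid h)$ and a return $Y(h_H)\in[0,1]$. Observed rewards can be carried as coordinates of the code. Importance weighting recovers the *nominal law*
$$P^\pi(h_t)=P(z_0)\prod_{i<t}\pi(a_i\mid h_i)\,P(z_{i+1}\mid h_i,a_i).$$
The *target law* $Q$ is the law of $h_H$ when the raw model is run with actions drawn from $\pi$. The policy value is $\mathbb E_QY$.

**Sensitivity models.** Given $S_t=s$, the vector $p=\pi_{b,t}(\cdot\mid s,U_t)$ is random with mean $e_t(\cdot\mid\phi_t(s))$. A *sensitivity model* $\mathcal C$ specifies, for each time and code, a set of permitted laws for $p$. These laws have finite support in the positive probability vectors and have the required mean. The point mass is always permitted. We write $\mathcal C(h)$ for the set in force at $h$. A raw model *obeys* $\mathcal C$ if the law of $p$ is permitted at every raw state.

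The marginal model $\mathcal M(\Lambda)$ keeps the odds of $p$ within a factor $\Lambda$ of the odds of $e$ [Tan, 2006]. The pairwise model $\mathcal R(\Gamma)$ keeps the odds of any two values of $p$ within a factor $\Gamma$ [Rosenbaum, 2002]. Statewise $f$-divergence constraints also fit the definition.

We call $\mathcal C$ *$\varepsilon$-bounded* if it forces $|\log(p(a)/e(a\mid h))|\le\varepsilon$ for both actions. The two models above are $\log\Lambda$-bounded and $\log\Gamma$-bounded. The *rate* of $\mathcal C$ is
$$\kappa_{\mathcal C}(h)=\sup_{\nu\in\mathcal C(h)}\kappa(\nu,h),\qquad \kappa(\nu,h)=\sum_a\pi(a\mid h)\,\mathbb E_{p\sim\nu}\log\frac{e(a\mid h)}{p(a)}.\tag{1}$$
Each expectation is the relative entropy of the confounder's law under intervention with respect to its law given the logged action.

**Identified set.** Let $\mathcal Q(\mathcal C)$ be the set of target laws of raw models that obey $\mathcal C$ and produce the given logged latent law. The sharp upper bound is
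$$V^+(\mathcal C)=\sup_{Q\in\mathcal Q(\mathcal C)}\mathbb E_QY.$$
Lower bounds follow by replacing $Y$ with $1-Y$. The *standard pipeline* considers only those raw models whose state is the code, or the latent history, itself.

## 3 Homogeneous Representations Can Break Sequential Bounds

**Theorem 1 (One discarded bit).** *Let $\Lambda>1$, $\gamma=(\Lambda-1)/(2\Lambda)$, and let $H$ be even. There are a raw model obeying $\mathcal M(\Lambda)$, a target policy and a return with the following properties.*

1. *The encoder discards one bit that never changes. The confounders are independent fair bits, and the logged latent process is Markov.*
2. *The standard interval lies in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$ at level $\Lambda$, and in $[\frac14,\frac34]$ under every sensitivity model.*
3. *The true value is at least $1-\exp(-(H-1)\gamma^2/2)$.*

*Proof sketch (full proof in Appendix A).* The code is a random walk. It is symmetric in the logs, but under intervention it drifts in the direction of the hidden bit. The return records whether the walk and the bit agree. In the logs this looks like a fresh fair coin tossed at the last step. □

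For $\Lambda=2$, the standard interval lies in $[0.375,0.625]$. The true value is about $0.684$ at $H=4$ and $0.757$ at $H=8$.

Both sufficient conditions of Wang et al. [2026, Propositions 2 and 6] hold at every step of this example, so the action-sensitivity parameter is not amplified. This does not contradict their results, which require further outcome and transition conditions for value coverage. It shows that enlarging the latent parameter cannot repair the pipeline.

## 4 What Do the Latent Data Identify?

The set $\mathcal Q(\mathcal C)$ ranges over hidden state spaces of every size. Its value bounds can nevertheless be computed by tracking one hidden number, the product $x$ of the ratios $p(a)/e(a\mid h)$ so far.

For a real function $c$ on latent trajectories, define
$$G^c_H(h,x)=Y(h)-x\,c(h),$$
$$G^c_t(h,x)=\sup_{\nu\in\mathcal C(h)}\sum_a\pi(a\mid h)\,\mathbb E_{p\sim\nu}\Big[\max_{z':\,P(z'\mid h,a)>0}G^c_{t+1}\Big((h,a,z'),\ \frac{x\,p(a)}{e(a\mid h)}\Big)\Big].\tag{2}$$

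**Theorem 2 (Sharp latent bounds).** *For every horizon, logged latent law, target policy, return and sensitivity model,*
$$V^+(\mathcal C)=\min_c\big\{\mathbb E_{P^\pi}[c]+\mathbb E\,G_0^c(Z_0,1)\big\}.\tag{3}$$

*Proof sketch (full proof in Appendix B).* Matching the logged law is a linear constraint on the raw model, with multiplier $c$. Removing the constraint leaves a control problem with state $(h,x)$. □

Every choice of $c$ gives a valid bound. The first term of (3) is an ordinary importance-weighted mean, and (2) uses the latent dynamics only through their support. For the marginal model, convexity in $x$ shows that the supremum in (2) is attained by the law on the two extreme propensities.

## 5 Compression Leaves Only the Rate

Without compression, different sensitivity models give different Bellman operators, and the differences accumulate over time. After compression they do not accumulate.

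**Theorem 3 (Horizon-free equivalence of sensitivity models).** *Let $\mathcal C$ and $\mathcal C'$ be $\varepsilon$-bounded, and let $\eta>0$. Suppose that*
$$\kappa_{\mathcal C'}(h)>\exp(\eta)\,\kappa_{\mathcal C}(h)\quad\text{for every }h.$$
*Then for every $Q\in\mathcal Q(\mathcal C)$ there is $Q'\in\mathcal Q(\mathcal C')$ with*
$$\mathrm{TV}(Q,Q')\le\frac{10\,\varepsilon}{\eta}.\tag{4}$$
*In particular, $V^+(\mathcal C)\le V^+(\mathcal C')+10\varepsilon/\eta$ for every return.*

Here $\mathrm{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$ compares laws of entire trajectories. The theorem needs no Markov, mixing or stationarity assumption, and $H$ does not appear in the bound. Taking $\eta=\sqrt\varepsilon$ makes both the excess rate and the error vanish as $\varepsilon\to0$.

*Proof sketch (full proof in Appendix C).* Add one real coordinate $R$ to the discarded state. We choose two nearby laws for $R$, one for logging and one for intervention. With their help, one step of $\mathcal C'$-confounding can be converted exactly into one step of $\mathcal C$-confounding. The conversion returns $R$ with the law it had before, independent of the simulated history, so it can be repeated indefinitely. The only error arises at time zero, where $R$ must have the same law in both regimes. □

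The classical comparison of the pairwise and marginal models is $\mathcal M(\sqrt\Gamma)\subseteq\mathcal R(\Gamma)\subseteq\mathcal M(\Gamma)$ [Zhao et al., 2019]. Compression closes the gap between the exponents.

**Corollary 4 (Pairwise and marginal models merge).** *Let $\Gamma>1$ and $0<\eta\le\frac12$. Then $\mathcal Q(\mathcal M(\sqrt\Gamma))\subseteq\mathcal Q(\mathcal R(\Gamma))$, and every law in $\mathcal Q(\mathcal R(\Gamma))$ is within total variation $10\log\Gamma/\eta$ of $\mathcal Q(\mathcal M(\Gamma^{1/2+\eta}))$.*

**Remark 1 (Compression is essential).** Let $e=\frac12$, let the target always play action 1, and let the logged next states be independent Bernoulli$(b)$ variables. In the standard pipeline, $\mathcal M(\Lambda)$ permits success probability at most $b(1+\Lambda)/2$. The model $\mathcal R(\Gamma)$ permits $(b+b')/2$, where $b'$ has $\Gamma$ times the odds of $b$. The latter is larger if $\Lambda<\Gamma$ and $b$ is small. By the law of large numbers, the distance in Corollary 4 would then tend to one as $H\to\infty$.

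### 5.1 Confounding of Arbitrary Strength

When $\varepsilon$ is large, two models of equal rate can differ substantially at the first step. After an initial period, however, the rate again determines the identified set, and it does so explicitly.

Call $Q$ *admissible* if $Q\ll P^\pi$ and $Q$ draws actions from $\pi$. Put
$$L_t=\frac{Q(h_t)}{P^\pi(h_t)},\qquad K_t=\sum_{i<t}\kappa_{\mathcal C}(h_i),\qquad O_n(Q,\eta)=Q\big(\log L_t>K_t+\eta t\text{ for some }t>n\big).$$

**Theorem 5 (Budget law).** *Let $\mathcal C$ be $\varepsilon$-bounded, let $\eta>0$ and $0\le n<H$, and set*
$$\beta_n=\sum_{t=n+1}^\infty\Big[\exp\Big(-\frac{\eta t}2\Big)+\exp\Big(-\frac{\eta^2t}{8\varepsilon^2}\Big)\Big].$$

*(a) Every $Q\in\mathcal Q(\mathcal C)$ is admissible and satisfies $O_n(Q,\eta)\le\beta_n$.*

*(b) Every admissible $Q$ under which $h_n$ has its nominal law is within total variation $O_n(Q,-\eta)+\beta_n$ of $\mathcal Q(\mathcal C)$.*

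The proof is in Appendix D. Informally, a trajectory earns $\kappa_{\mathcal C}(h_t)$ units of log-likelihood ratio per step. These can be saved and spent on any later transition, but cannot be borrowed.

Suppose that both models are $\varepsilon$-bounded and $\kappa_{\mathcal C'}\ge\kappa_{\mathcal C}+2\eta$. By (a) and (b), every $Q\in\mathcal Q(\mathcal C)$ that is nominal up to time $n$ lies within $2\beta_n$ of $\mathcal Q(\mathcal C')$. This error decays exponentially in $n$ and is independent of $H$.

**Different rates remain distinguishable.** Let the rate be a constant $\kappa$, and let the target always play action 1. Let the code be constant until time $H$, when it reports an event of nominal probability $\exp(-rH)$. Let $Y$ be the indicator of that event, and take $n=H-1$ and $2\eta<|r-\kappa|$. If $r<\kappa$, part (b) gives $V^+\ge1-\beta_{H-1}$. If $r>\kappa$, part (a) gives $V^+\le\max\{\exp(-\eta H),\beta_{H-1}\}$. The sharp bound therefore jumps from one to zero at $r=\kappa$ as $H\to\infty$.

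## 6 A Representation-Invariant Interval

Let $K$ be the largest value of $K_H$ on the support of $P^\pi$. With $\Phi$ the standard normal distribution function, define
$$\mathcal W_\sigma(Y)=\int_0^1\Phi\big(\Phi^{-1}(P^\pi(Y>y))+\sigma\big)\,dy.$$

**Theorem 6 (Gaussian bound).**

*(a) Let $\mathcal C$ be $\varepsilon$-bounded, and let $0<4\varepsilon\le\delta<1$. Then*
$$V^+(\mathcal C)\le\mathcal W_\sigma(Y)+\delta,\qquad \sigma^2=2K\exp(3\varepsilon/\delta).$$

*(b) Let $e$ and the $\varepsilon$-bounded model $\mathcal C$ be the same at all histories, and let the target always play action 1. Let the code be constant before time $H$, and let $Z_H=Y$ have a fixed logged law independent of the actions. If $\varepsilon\to0$ and $2H\kappa_{\mathcal C}\to\sigma^2\in(0,\infty)$, then $V^+(\mathcal C)\to\mathcal W_\sigma(Y)$.*

The proof is in Appendix E. The bound in (a) uses the data only through $K$ and the importance-weighted law of the return. Neither changes under homogeneous compression that retains the target, the return and the sensitivity model. By (b), no valid bound based on these two quantities is asymptotically smaller. Part (b) also shows that different rates remain distinguishable in the weak regime of Theorem 3.

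For the marginal model with constant propensity and $\Lambda$ near one, $K$ is of order $H\log^2\Lambda$. Failures of constant size therefore first become possible at $H\asymp1/\log^2\Lambda$, the horizon in Theorem 1.

## 7 Related Work

**Confounding-robust off-policy evaluation.** Bounds under memoryless confounding were developed by Kallus and Zhou [2020], Bruns-Smith [2021], Bruns-Smith and Zhou [2023] and Kausik et al. [2024]. Alvarez and Ferrando [2026] treat contemporaneous confounding without a sensitivity parameter. In these works the analyst uses the state given which the confounder is memoryless. Kausik et al. also show that fitted Q-evaluation can fail when confounders have memory. Namkoong et al. [2020] and Tan [2023] allow an action to depend on later potential outcomes. Our confounder is memoryless given a state that the analyst has discarded.

**Representation-induced bias.** Melnychuk et al. [2024] bound the bias from discarding observed confounders in static problems. Ohnishi and Li [2026] compare sensitivity parameters before and after compression to a balancing score in mediation analysis. The closest work is Wang et al. [2026], from which we take the question and the homogeneity condition. Their sequential model draws one confounder per trajectory, and they list time-varying confounding and other sensitivity classes as open.

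**Comparison of experiments.** Theorem 2 is a duality of the kind used in causal optimal transport [Backhoff et al., 2017]. Theorem 3 builds on Blackwell [1953]. Pomatto et al. [2020] showed that independent noise can turn a comparison of variances into a comparison in convex order, and Mu et al. [2024] used noise with a Lipschitz log-density to order small gambles. Lemma 8 is a multiplicative version of their idea. Reusable auxiliary systems appear in quantum information as catalysts [Jonathan and Plenio, 1999], and relative entropy is the known conversion rate between repeated binary experiments [Buscemi et al., 2019]. Our conversions must in addition run online, adapt to the history, and reproduce the logged law exactly.

**Differential privacy.** The curve in Theorem 6 is the limit in the central limit theorem for privacy composition [Dong et al., 2022]. Its exact composition under adaptive budgets is known [Smith and Thakurta, 2022]. Theorem 6 carries these ideas to latent value bounds, with an error uniform in the horizon.

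## 8 Conclusion

Retaining the propensity does not make standard sequential sensitivity bounds valid on a learned state. We gave the sharp bounds that replace them. We also showed that, up to errors independent of the horizon, a bounded sensitivity model enters these bounds only through its relative-entropy rate.

**Limitations and future work.** The results are population statements for finite latent spaces, binary actions, exact homogeneity and memoryless raw confounding. They are sharp for the latent data, and an analysis of the raw states can be narrower. Theorem 3 is informative only for weak per-step confounding, and Theorem 5(b) needs an initial nominal period. The program (3) has one variable per trajectory, so efficient computation remains open.

## A Full Proof of Theorem 1

**Construction.** Put $\theta=(\Lambda-1)/(\Lambda+1)$, so that $(1+\theta)(1-\gamma)=1$. Let $B,U_0,U_1,\dots$ be independent uniform signs, and let $\pi_b(1\mid s,u)=(1-\theta u)/2$. Then $e=\frac12$ and the odds are $\Lambda^{\pm1}$, so $\mathcal M(\Lambda)$ holds.

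Define a sign $J_t$ as follows.

- If $A_t=0$, it is uniform.
- If $A_t=1$ and $U_t=1$, it equals $1$.
- If $A_t=1$ and $U_t=-1$, it equals $1$ with probability $\gamma$.

The raw state is $(Z_t,B)$, and the encoder drops $B$. With $n=H-1$, set $Z_0=0$, $Z_{t+1}=Z_t+BJ_t$ for $t<n$, and $Z_H=Y=\mathbf 1\{BZ_n>0\}$. The target always plays action 1.

**Logged law.** We have $\Pr(J_t=-1\mid A_t=1)=\frac{1+\theta}2(1-\gamma)=\frac12$. Hence the actions and the increments $BJ_t$ are independent, uniform, and independent of $B$. Since $n$ is odd, $Z_n\neq0$. So $Y$ is a fair bit independent of the preceding latent history and action, and the logged latent process is Markov.

**Standard interval.** If the latent history or the code is the state, the last transition satisfies
$$Q(y\mid h,1)=\sum_uq(u)\,T(y\mid u,1)\ \ge\ \frac{e\,P(y\mid h,1)}{\max_u\pi_b(1\mid u)}=\frac1{4\max_u\pi_b(1\mid u)}$$
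for both values of $y$. This is always at least $\frac14$. Under $\mathcal M(\Lambda)$ it is at least $\frac{1-\gamma}2$.

**True value.** Under the target, the $J_t$ are independent with mean $\gamma$, and $Y=\mathbf 1\{\sum_{t<n}J_t>0\}$. Hoeffding's inequality gives the claim. □

## B Full Proof of Theorem 2

A *scheme* is a procedure with perfect recall and finitely many random outcomes. It first draws $Z_0$. At step $t$ it picks $\nu_t\in\mathcal C(h_t)$, draws $p_t\sim\nu_t$, receives $A_t$, and picks $Z_{t+1}$. Under logging $A_t\sim p_t$. Under the target $A_t\sim\pi(\cdot\mid h_t)$.

Every raw model obeying $\mathcal C$ is a scheme. Conversely, a scheme is a homogeneous raw model obeying $\mathcal C$: its state is everything drawn up to the choice of $\nu_t$, and its confounder is $p_t$.

Expectations for a scheme are taken under the target. Put
$$\zeta_t=\frac{p_t(A_t)}{e(A_t\mid h_t)},\qquad X_t=\prod_{i<t}\zeta_i.$$
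Given the past and $A_t$, the variable $\zeta_t$ has mean one. So $X_t$ is a positive martingale.

**Lemma 7 (Matching the logs).** *A scheme with the given logged latent law satisfies*
$$\mathbb E[X_t\mathbf 1\{h_t=h\}]=P^\pi(h)\quad\text{for all }t\text{ and }h.\tag{5}$$
*Conversely, if a scheme satisfies (5) for $t=H$, its target law belongs to $\mathcal Q(\mathcal C)$.*

*Proof.* Suppose that all actions in $h$ have positive target probability. The logged probability of any run with latent history $h$ equals its target probability times $X_t\prod_{i<t}e(a_i\mid h_i)/\pi(a_i\mid h_i)$. Summing over runs shows that (5) holds exactly when $h$ has the correct logged probability. For all other $h$, both sides of (5) vanish.

For the converse, the martingale property extends (5) to all $t$. Modify the scheme from the first action of target probability zero onward, so that it draws codes from $P$ and uses point masses for later $\nu_t$. That first action has logged conditional probability $e(a\mid h)$, by homogeneity. The logged law is now correct everywhere, and the target law is unchanged. □

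*Proof of Theorem 2.* Consider all schemes that draw $Z_0$ from its logged law and use only transitions with $P(z'\mid h,a)>0$. To each, associate the vector $m(h)=\mathbb E[X_H\mathbf 1\{h_H=h\}]$ and the number $\mathbb EY$. The set of these pairs is convex, since schemes can be mixed by an initial hidden coin.

Let $\mathcal N$ be the set of laws on the support of $P^\pi$ that have the given initial law and draw actions from $\pi$. Every $m$ lies in $\mathcal N$, because $\zeta_t$ has conditional mean one given the past and $A_t$. Every element of $\mathcal N$ arises from a scheme using point masses. The set $\mathcal N$ is an affine space intersected with the nonnegative orthant, and $P^\pi$ has positive coordinates. So $P^\pi$ lies in its relative interior.

Let $F(m)$ be the supremum of $\mathbb EY$ over schemes with vector $m$. This function is bounded and concave on $\mathcal N$, and $F(P^\pi)=V^+(\mathcal C)$ by Lemma 7. For every $c$,
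$$F(P^\pi)\le\langle c,P^\pi\rangle+\sup_{m\in\mathcal N}\{F(m)-\langle c,m\rangle\}.$$
Equality holds when $c$ is a supergradient of $F$ at $P^\pi$, and one exists at every relative interior point.

The last supremum is the supremum of $\mathbb E[Y-X_Hc(h_H)]$ over all the schemes considered. This is a control problem with state $(h_t,X_t)$, in which $\nu_t$ is chosen before $(p_t,A_t)$ is drawn and $Z_{t+1}$ afterwards. Backward induction bounds its value by $\mathbb EG_0^c(Z_0,1)$. Near-optimal choices at the finitely many reached nodes approach this bound. □

## C Proofs of Theorem 3 and Corollary 4

Write $N\le_{\rm cx}N'$ if $\mathbb Ef(N)\le\mathbb Ef(N')$ for all convex $f$. For positive variables with equal finite means, it suffices to check $f(x)=(k-x)_+$ for all $k>0$. We use the theorem of Strassen [1965]: if $N\le_{\rm cx}N'$ are integrable, they have a coupling with $\mathbb E[N'\mid N]=N$.

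For $\delta\in(0,1)$, let $\log R$ have density
$$\psi(v)\propto\exp\Big(-\frac{|v|}{2\delta}-\frac v2\Big).$$
Let $\rho$ be the law of $R$, and put $\rho^*(dr)=r\,\rho(dr)$. Since $\exp(v)\psi(v)=\psi(-v)$, we have $\mathbb ER=1$ and
$$\mathrm{TV}(\rho,\rho^*)=\mathbb E(1-R)_+=\Pr(R<1)-\Pr(R>1)=\delta.\tag{6}$$
The last equality holds because the two probabilities are proportional to $1/(1-\delta)$ and $1/(1+\delta)$.

**Lemma 8 (One noise variable for all comparisons).** *Let $\zeta$ and $\zeta'$ be independent of $R$, with mean one and with $|\log\zeta|,|\log\zeta'|\le\varepsilon$. If*
$$\mathbb E[-\log\zeta']\ge\exp(2\varepsilon/\delta)\,\mathbb E[-\log\zeta],$$
*then $R\zeta\le_{\rm cx}R\zeta'$.*

*Proof.* Fix $k>0$, and let $g(x)=\mathbb E(k-xR)_+$. Then $g'(x)=-\mathbb E[R\,\mathbf 1\{R<k/x\}]$, so
$$\mu(x):=x^2g''(x)=k\,\psi(\log(k/x)).$$
The function $\log\psi$ is Lipschitz with constant at most $1/\delta$. Therefore
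$$\exp(-|\log x|/\delta)\le\mu(x)/\mu(1)\le\exp(|\log x|/\delta).\tag{7}$$
The second derivative of $-\log x$ is $1/x^2$. So on $|\log x|\le\varepsilon$, the function $g(x)+\mu(1)\exp(-\varepsilon/\delta)\log x$ is convex and $g(x)+\mu(1)\exp(\varepsilon/\delta)\log x$ is concave. Jensen's inequality gives
$$\mathbb Eg(\zeta)-g(1)\le\mu(1)\exp(\varepsilon/\delta)\,\mathbb E[-\log\zeta],\tag{8}$$
$$\mathbb Eg(\zeta')-g(1)\ge\mu(1)\exp(-\varepsilon/\delta)\,\mathbb E[-\log\zeta'].$$
Thus $\mathbb E(k-R\zeta)_+\le\mathbb E(k-R\zeta')_+$ for every $k$. □

### C.1 Proof of Theorem 3

Put $\delta=10\varepsilon/\eta$. We may assume $\delta<1$. Let $M$ be a raw model that obeys $\mathcal C$, matches the logs, and has target law $Q$. For each $h$, choose $\nu'_h\in\mathcal C'(h)$ with $\kappa(\nu_h',h)>\exp(\eta)\kappa_{\mathcal C}(h)$.

**Step 1: comparing each action.** Let $k_a(\nu)=\mathbb E_\nu[-\log(p(a)/e(a\mid h))]$. For $|\log x|\le\varepsilon$, Taylor's theorem puts $x-1-\log x$ within a factor $\exp(2\varepsilon)$ of $(x-1)^2/2$. Since $p(0)$ and $p(1)$ have the same variance,
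$$\exp(-2\varepsilon)\,\frac{\mathrm{Var}_\nu\,p(1)}{2e(a\mid h)^2}\le k_a(\nu)\le\exp(2\varepsilon)\,\frac{\mathrm{Var}_\nu\,p(1)}{2e(a\mid h)^2}.\tag{9}$$
For every $\nu\in\mathcal C(h)$ and both actions, it follows that
$$\frac{k_a(\nu)}{k_a(\nu'_h)}\le\exp(4\varepsilon)\frac{\mathrm{Var}_\nu\,p(1)}{\mathrm{Var}_{\nu'_h}\,p(1)}\le\exp(8\varepsilon)\frac{\kappa(\nu,h)}{\kappa(\nu_h',h)}\le\exp(-2\varepsilon/\delta).$$

**Step 2: converting one step.** Fix a history $h$, a state $s$ of $M$ whose code is the last entry of $h$, and an action $a$. Write
$$q=q_t(\cdot\mid s),\qquad\zeta(u)=\frac{\pi_{b,t}(a\mid s,u)}{e(a\mid h)},\qquad\zeta'(p')=\frac{p'(a)}{e(a\mid h)}.$$
Let $N$ have the law of $r\zeta(u)$ under $\rho\otimes q$, and let $N'$ have the law of $r\zeta'(p')$ under $\rho\otimes\nu_h'$. By Step 1, Lemma 8 and Strassen's theorem, we can couple them so that $\mathbb E[N'\mid N]=N$.

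Given $(N,N')$, draw $(R^+,U)$ from $\rho\otimes q$ conditioned on $R^+\zeta(U)=N$. Independently draw $(R,p')$ from $\rho\otimes\nu_h'$ conditioned on $R\zeta'(p')=N'$. Then
$$\mathbb E[R\,\zeta'(p')\mid R^+,U]=R^+\zeta(U).$$
Let $\mathsf K_{h,s,a}$ be the conditional law of $(R^+,U)$ given $(R,p')$. The marginals and the last identity show that this one kernel performs both of the maps
$$\rho\otimes\nu'_h\ \longmapsto\ \rho\otimes q,\qquad\qquad \rho^*\otimes(\zeta'\nu'_h)\ \longmapsto\ \rho^*\otimes(\zeta q).\tag{10}$$

**Step 3: the new model.** The state of $M'$ is $(h_t,S_t,R_t)$, and its code is $\phi_t(S_t)$. Draw $S_0$ as in $M$, and independently draw $R_0\sim\rho^*$. At step $t$:

1. Draw the confounder $p_t'\sim\nu'_{h_t}$.
2. Draw $A_t$ from $p'_t$ under logging, or from $\pi$ under the target.
3. Draw $(R_{t+1},U_t)\sim\mathsf K_{h_t,S_t,A_t}(\cdot\mid R_t,p'_t)$, and then $S_{t+1}\sim T_t(\cdot\mid S_t,U_t,A_t)$.

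Here $U_t$ is internal randomness of the transition. The model is homogeneous and obeys $\mathcal C'$.

*Logged law.* We claim that $(S_0,U_0,A_0,\dots,S_t)$ has its logged law under $M$, and that $R_t\sim\rho^*$ is independent of it. Assume this at time $t$. Given that history, $A_t=a$ has probability $e(a\mid h_t)$, as in $M$. Given also $A_t=a$, Bayes' rule gives $(R_t,p_t')\sim\rho^*\otimes(\zeta'\nu_{h_t}')$. By (10), $(R_{t+1},U_t)\sim\rho^*\otimes(\zeta q)$. The measure $\zeta q$ is the logged law of $U_t$ given $(S_t,A_t)$ in $M$. This proves the claim at time $t+1$, so the logs match exactly.

*Target law.* Suppose that $R_0$ were drawn from $\rho$. Under the target, the action carries no information about $(R_t,p_t')$ given the simulated history. The same induction, using the first map in (10), then shows that the latent law would be exactly $Q$. Changing the law of $R_0$ to $\rho^*$ moves the latent law by at most $\delta$ in total variation, by (6). Call the resulting law $Q'$.

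**Step 4: making the model finite.** Generate $R_0$ and all draws from the kernels $\mathsf K$ using a vector $\omega$ of independent uniform seeds. For fixed $\omega$, only finitely many states are reachable, so we have a scheme for $\mathcal C'$. The pair consisting of the logged and target latent laws of $M'$ is the mean over $\omega$ of a bounded finite-dimensional vector. Such a mean is a finite convex combination of values of that vector. The corresponding mixture of schemes has the same two laws. Hence $Q'\in\mathcal Q(\mathcal C')$. □

### C.2 Proof of Corollary 4

The first inclusion follows from $\mathcal M(\sqrt\Gamma)\subseteq\mathcal R(\Gamma)$. Put $\varepsilon=\log\Gamma$, $\Lambda=\Gamma^{1/2+\eta}$ and $e=e(1\mid h)$. Both $\mathcal R(\Gamma)$ and $\mathcal M(\Lambda)$ are $\varepsilon$-bounded, and we may assume $10\varepsilon<\eta$.

Under $\mathcal R(\Gamma)$, the logit of $p(1)$ lies in an interval of length $\varepsilon$ containing the logit of $e$. The logistic function has slope at most $\exp(\varepsilon)\,e(1-e)$ there. A standard deviation is at most half the range, so that of $p(1)$ is at most $\frac12\varepsilon\exp(\varepsilon)\,e(1-e)$.

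Under $\mathcal M(\Lambda)$, the law on the two extreme propensities has standard deviation
$$\frac{e(1-e)(\Lambda-1)}{\sqrt{(1-e+\Lambda e)(e+\Lambda(1-e))}}\ge2e(1-e)\tanh\big(\tfrac12\log\Lambda\big)\ge e(1-e)\big(\tfrac12+\eta\big)\varepsilon\exp(-\varepsilon/2).$$
We used the arithmetic–geometric mean inequality and $\tanh x\ge x\exp(-x)$. By (9), the ratio of the rates is at least
$$(1+2\eta)^2\exp(-7\varepsilon)\ge\exp(2\eta-7\varepsilon)>\exp(\eta).$$
Theorem 3 applies. □

## D Proof of Theorem 5

**Part (a).** Take a scheme that matches the logs and has target law $Q$. Equation (5) and $X_t>0$ give $Q\ll P^\pi$ and $\mathbb E[X_tL_t]=1$. By Markov's inequality,
$$\Pr(\log L_t>-\log X_t+\eta t/2)\le\exp(-\eta t/2).$$
Given the past, $-\log\zeta_i$ lies in $[-\varepsilon,\varepsilon]$ and has mean at most $\kappa_{\mathcal C}(h_i)$. By the Azuma–Hoeffding inequality,
$$\Pr(-\log X_t>K_t+\eta t/2)\le\exp\big(-\eta^2t/(8\varepsilon^2)\big).$$
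A union bound over $t>n$ proves (a).

**Part (b).** Choose $\nu_h\in\mathcal C(h)$ with $\kappa(\nu_h,h)\ge\kappa_{\mathcal C}(h)-\eta/2$. We build a scheme that always uses $\nu_{h_t}$ and is either *active* or *inactive*. It starts active, with $Z_0$ drawn from its logged law.

While active, it proposes $z'\sim Q(\cdot\mid h_t,A_t)$. It accepts if $t+1\le n$, or if $X_{t+1}L_{t+1}\le1$ at the proposed history. Otherwise it becomes inactive permanently. At the step of rejection and at all later steps, it draws the code from a kernel $D(\cdot\mid h_t,A_t)$ that we now define.

For a history $h'$ at time $t+1$, put
$$\ell(h')=\mathbb E\big[X_{t+1}\mathbf 1\{\text{active at }t+1,\ h_{t+1}=h'\}\big].$$
If $t+1\le n$, the codes have ignored the confounders, so $\ell(h')=Q(h')=P^\pi(h')$. If $t+1>n$, the event has probability at most $Q(h')$, and on it $X_{t+1}\le P^\pi(h')/Q(h')$. In both cases $\ell(h')\le P^\pi(h')$.

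Assume (5) at time $t$. The total $X_{t+1}$-weight of runs with history $h$ and action $a$ is then
$$P^\pi(h)\,\pi(a\mid h)=\sum_{z'}P^\pi(h,a,z').$$
The runs that use $D$ therefore carry weight $\sum_{z'}(P^\pi-\ell)(h,a,z')$. Choose $D(z'\mid h,a)$ proportional to $(P^\pi-\ell)(h,a,z')$. If all these numbers vanish, $D$ is never used under the target. This gives (5) at time $t+1$. By Lemma 7, the scheme's target law lies in $\mathcal Q(\mathcal C)$.

Couple the scheme with the one that accepts every proposal, whose latent law is $Q$. They differ only if, in the latter, $\log L_t>-\log X_t$ for some $t>n$. This requires either $\log L_t>K_t-\eta t$ or $-\log X_t<K_t-\eta t$. The first happens for some $t>n$ with probability $O_n(Q,-\eta)$. By the choice of $\nu_h$ and the Azuma–Hoeffding inequality, the second has probability at most $\exp(-\eta^2t/(8\varepsilon^2))$ for each $t$. Summing proves (b). □

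## E Proof of Theorem 6

Let $W_b=\exp(B_b-b/2)$, where $B$ is a standard Brownian motion. Take $R$ as in Appendix C. Both are independent of each other and of the scheme.

**Part (a), one step.** Take a scheme that matches the logs, and condition on its past at time $t$. Put $\kappa=\kappa_{\mathcal C}(h_t)$ and $s^2=2\kappa\exp(3\varepsilon/\delta)$. We claim that
$$R\zeta_t\le_{\rm cx}RW_{s^2}.\tag{11}$$
For any mean-one $\zeta$ with $|\log\zeta|\le\varepsilon$, Hoeffding's lemma gives $1\le\exp(\mathbb E\log\zeta+\varepsilon^2/2)$. Hence $\kappa\le\varepsilon^2/2$. Since $4\varepsilon\le\delta<1$, we get $s\le3\varepsilon/2$ and $s+s^2/2\le2\varepsilon$. So $\mathbb E|\log W_b|\le2\varepsilon$ for $b\le s^2$.

Take $g$ and $\mu$ from the proof of Lemma 8. The function $g$ is twice continuously differentiable, and $|xg'(x)|\le k$. Itô's formula, (7) and Jensen's inequality give
$$\mathbb Eg(W_{s^2})-g(1)=\frac12\int_0^{s^2}\mathbb E\,\mu(W_b)\,db\ \ge\ \frac{s^2}2\,\mu(1)\exp(-2\varepsilon/\delta)=\mu(1)\exp(\varepsilon/\delta)\,\kappa.$$
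By (8), this is at least $\mathbb Eg(\zeta_t)-g(1)$, which proves (11).

**Part (a), composition.** Fix $\lambda>0$. Put
$$\Psi(x,b)=\mathbb E(1-\lambda xRW_b)_+,\qquad b_t=2\exp(3\varepsilon/\delta)(K-K_t)\ge0.$$
Note that $b_{t+1}$ is known at time $t$. By (11) and the independent increments of $B$, the process $\Psi(X_t,b_t)$ is a supermartingale. Jensen's inequality gives $\Psi(x,b)\ge(1-\lambda x)_+$. For any event $E$, equation (5) now yields
$$Q(E)-\lambda P^\pi(E)\le\mathbb E(1-\lambda X_H)_+\le\mathbb E(1-\lambda RW_{\sigma^2})_+\le\mathbb E(1-\lambda W_{\sigma^2})_++\delta.$$
The last step uses (6) and the inequality $(1-rw)_+\le(1-w)_++(1-r)_+$ for $r,w\ge0$.

Let $z=\Phi^{-1}(P^\pi(E))$. Choose $\lambda$ so that $\{\lambda W_{\sigma^2}<1\}=\{B_{\sigma^2}/\sigma<z+\sigma\}$. Then $\mathbb E(1-\lambda W_{\sigma^2})_+=\Phi(z+\sigma)-\lambda\Phi(z)$, and so
$$Q(E)\le\Phi(z+\sigma)+\delta.$$
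The cases $P^\pi(E)\in\{0,1\}$ are immediate, and for $\sigma=0$ one takes $\lambda=1$. Integrating over the events $\{Y>y\}$ proves (a).

**Part (b).** The upper bound follows from (a) with $\delta=\sqrt\varepsilon$.

For the lower bound, use at every step one law $\nu$ whose rate is at least $(1-\varepsilon)\kappa_{\mathcal C}$. The variables $-\log\zeta_t$ are independent, identically distributed and bounded by $\varepsilon$. This holds both under the target and under the target reweighted by $X_H$.

Each of $x-1-\log x$ and $x\log x-x+1$ equals $\frac12(\log x)^2(1+O(\varepsilon))$ for $|\log x|\le\varepsilon$. So the means under the two laws are $\pm\kappa_{\mathcal C}(1+O(\varepsilon))$, and both variances are $2\kappa_{\mathcal C}(1+O(\varepsilon))$. By the Lindeberg central limit theorem, $-\log X_H$ converges to $N(\sigma^2/2,\sigma^2)$ under the target and to $N(-\sigma^2/2,\sigma^2)$ under the reweighted law.

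At the last transition, let the scheme choose $Y$ by the increasing randomized quantile transform of $-\log X_H$ that gives $Y$ its prescribed law under the reweighted measure. Then (5) holds, and Lemma 7 applies. Each event $\{Y>y\}$ is a randomized upper tail of $-\log X_H$ with reweighted probability $P^\pi(Y>y)$. By the two normal limits, its target probability tends to $\Phi(\Phi^{-1}(P^\pi(Y>y))+\sigma)$. Integrating over $y$ completes the proof. □
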